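# How Much Can Confounded Data Improve an Experiment When Treatment Effects Are Heterogeneous?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gui (2024) shows that when the treatment effect is constant, imperfect instruments in confounded observational data can halve the sample that an experiment needs. I ask how much can be saved if inference must stay valid when effects vary arbitrarily and the observational treatment is targeted on them. I derive the best local power of any test of the hypothesis that no unit's effect exceeds a given value, and construct a test that attains it. The largest possible saving is 75%. With a binary treatment and normal errors, Gui's gain is a lower bound, and any confounding strictly increases the gain. With $K$ ranked positions, the gain depends on how far the algorithm can move an item. If every item can reach both ends of the list, the sharp bound on relative efficiency is $1+18(K-1)/[K(K+1)]$, which tends to one however strong the instrument is.

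## 1 Introduction

Digital platforms often randomize a ranking or an offer for a small share of traffic and let an algorithm serve everyone else. Gui (2024) shows that the second group is useful even though its treatment is endogenous. In a linear model with a constant effect, covariates that predict the algorithm's choice multiply the precision of the experiment by $1+\pi_OR^2$. Here $\pi_O$ is the observational share and $R^2$ measures the first stage. The saving in experimental sample can approach 50%.

Algorithms, however, are usually built to exploit differences in how customers respond. An experiment analyzed alone keeps a basic guarantee under such differences: if the treatment helps nobody, the experiment rarely reports that it helps. The combined estimator can lose this guarantee. Section 4.1 gives an example in which no unit has a negative effect and the estimator has a negative limit.

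This paper determines how much of the gain can be had while keeping the guarantee. Tests must control size under every pattern of heterogeneity and confounding, and their power is evaluated in the constant-effect model. The best such test is characterized by an obstacle problem, which minimizes a quadratic cost over functions lying above given curves. A version of GMM with nonnegative coefficients attains the bound without knowing the error distribution or how the algorithm selects.

Two features that $R^2$ does not measure turn out to matter. The first is confounding, which helps. If the algorithm selects on unobservables, the outcome itself predicts the algorithm's choice and can serve as an imperfect instrument. The second is the range of treatments that the algorithm can give a unit, which hurts. A few units placed far from their predicted position can account for the entire difference between the two samples. Table 1 collects the resulting limits.

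**Table 1: Limits on the gain from observational data**

| Setting | Largest relative efficiency | Experimental sample saved |
|---|---|---|
| Any number of treatments, any range | $4$ | 75% |
| Two treatments, normal errors, monotone selection | $2+4/\pi$ | 69% |
| $K$ positions, full range | $1+\frac{18(K-1)}{K(K+1)}$ | 36% at $K=30$ |
| $K$ positions, full range, binary outcome | at most $1+\frac{9K-12}{K(K+1)}$ | at most 22% at $K=30$ |

*Note:* The first three rows are exact suprema, and each is approached with $R^2=0$.

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 gives the method, and Section 5 proves it optimal and evaluates the gain. Section 6 treats binary outcomes, Section 7 works through examples, and Section 8 concludes.

## 2 Literature Review

The closest paper is Gui (2024), from which I take the design and the benchmark model. Much other work on combining the two kinds of data trades bias against variance (Rosenman et al., 2023; Yang et al., 2025). When strict error control is required, the known results are mostly negative (Kopp-Schneider et al., 2020). Wu et al. (2025) show that an arbitrarily confounded sample does not lower the efficiency bound for the trial's average treatment effect. Cui et al. (2026) derive optimal tests for that effect given a prior bound on the discrepancy between the samples. I use no such bound. Gains are possible because my hypothesis concerns unit-level effects.

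That hypothesis is the bounded null of Caughey et al. (2023). At zero it is the monotone treatment response of Manski (1997). Caughey et al. show that two-arm statistics built from increasing functions of the outcome remain valid under this null, and Lemma 2 adapts their idea. The new results are that such statistics attain the power bound over all valid tests when an observational arm is added, and the value of that bound.

The requirement also relates to positive weights in instrumental variables (Imbens and Angrist, 1994; Angrist and Imbens, 1995; Mogstad et al., 2021; Blandhol et al., 2022). Lemma 1 is a calculation of this kind, and its two-treatment case follows from Imbens and Angrist. Chow and Kasahara (2026) characterize the weights of linear GMM and efficiently estimate a chosen convex combination of Wald estimands. My bound is not restricted to a given target or to linear moments.

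Under constant effects, nonlinear functions of the residual are known to carry information (Robins and Tsiatis, 1991; Poirier, 2017), and Rubin (1998) uses compliance data to sharpen tests of the sharp null. Those methods are not designed to control size under heterogeneity. The general tools I use are classical: estimated scores restricted to a cone (Behnen and Neuhaus, 1989), and testing against the nearest point of a convex null (see Armstrong and Kolesár, 2018).

## 3 Setup

The treatment takes values $1,\dots,K$, with $K\ge2$. A unit has a covariate vector $Z$, potential outcomes $Y(1),\dots,Y(K)$, and a treatment $D$ that the algorithm would give it. Its effects are $\Delta_k=Y(k+1)-Y(k)$.

Each unit is placed in a group $G\in\{1,\dots,K,O\}$ and receives

$$X=\begin{cases}D&\text{if }G=O,\\ k&\text{if }G=k.\end{cases}$$

The researcher observes $(G,Z,X,Y)$, with $Y=Y(X)$, for $n$ units. The observational group has known probability $\pi_O\in(0,1)$. Each experimental group has probability $\pi_k=\pi_E/K$, where $\pi_E=1-\pi_O$. Write $n_E=\pi_En$. The randomized treatment has mean $\bar x=(K+1)/2$ and variance $\sigma_X^2=(K^2-1)/12$.

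### 3.1 Assumptions

**Assumption 1 (Random Sampling).** *Units are i.i.d., and $G$ is independent of $(Z,D,Y(1),\dots,Y(K))$. There are known functions $a,b$ with values in $\{1,\dots,K\}$ such that $a(Z)\le D\le b(Z)$.*

The interval $[a,b]$ records any rules that constrain the algorithm. The case $a=1$, $b=K$, which I call *full range*, imposes none. The dependence between $D$ and the potential outcomes is unrestricted.

For a number $\theta$, consider the hypothesis

$$H(\theta):\qquad \Delta_k\le\theta\ \text{ almost surely, for every }k .$$

Fix $\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. A sequence of tests is **robust** if its largest rejection probability, over all distributions satisfying Assumption 1 and $H(\theta)$, has limit superior at most $\alpha$. The reverse inequality is tested by changing the sign of $Y$.

The next assumption is used only to evaluate power and variance.

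**Assumption 2 (Benchmark Model).** *$Y(k)=\beta k+W$, and the law of $(Z,D,W)$ does not depend on $\beta$ or $n$. Given $Z=z$, the pair $(D,W)$ has density $f_d(w\mid z)$. Each $\sqrt{f_d}$ is locally absolutely continuous in $w$, with $E\int(\partial_w\sqrt{f_d})^2\,dw<\infty$. The densities $f_{a(z)}(\cdot\mid z)$ and $f_{b(z)}(\cdot\mid z)$ are everywhere positive.*

This is Gui's model with $W=\beta_2Z+U$. The density conditions hold, for example, if both ends of the range have positive probability given $Z$ and $W$ contains an independent additive normal shock that the algorithm does not see.

Primes denote derivatives in $w$. I write

$$f=\sum_df_d,\qquad m=E[D\mid Z,W=w],\qquad e=E[D\mid Z],\qquad \bar e=\pi_E\bar x+\pi_Oe .$$

Thus $\bar e$ is the mean treatment given $Z$ in the pooled data. I call the algorithm *confounded* unless $m=e$ almost surely.

## 4 Estimation Strategies

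### 4.1 Intuition

Suppose $D$ is marginally uniform and $e$ is linear in $Z$. With homoscedastic weights, Gui's estimator is two-stage least squares, with fitted treatment $X$ in the experiment and $e$ in the observational group. Partialling out $Z$ leaves the instrument

$$\xi=\begin{cases}e-\bar e&\text{if }G=O,\\ X-\bar e&\text{otherwise.}\end{cases}$$

The estimator converges to $E[\xi Y]/E[\xi X]$, whose denominator is positive. In Gui's model its efficiency relative to the experiment alone is

$$\Gamma_{\rm GMM}=1+\pi_O\,E[(e-\bar x)^2]/\sigma_X^2 ,$$

which here equals $1+\pi_OR^2$. I use the same definitions of $\xi$ and $\Gamma_{\rm GMM}$ for general $D$.

**Lemma 1.** *Under Assumption 1, with integrable outcomes, $E[\xi Y]=\frac{\pi_E}{2K}\sum_{k<K}E[\omega_k\Delta_k]$, where*

$$\omega_k=\begin{cases}k(2\bar e-k-1)&\text{if }k<D,\\ (K-k)(K+k+1-2\bar e)&\text{if }k\ge D.\end{cases}$$

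*The weights are nonnegative for every $D\in[a,b]$ if and only if*

$$b\le2\bar e\quad\text{and}\quad K+1-a\le2(K+1-\bar e).\tag{1}$$

Appendix A.1 gives the proof. I call (1) the *doubling rule*: counting from either end of the list, an item's position can never be more than twice its mean position. The rule always holds when $K=2$.

It can fail when $K=3$. Let $\pi_O=0.95$ and let $Z=\pm1$ with equal probability. Give $D=1,2,3$ the probabilities $(19,10,1)/30$ when $Z=-1$, and the reverse when $Z=1$. Units with $(Z,D)=(-1,3)$ have $\bar e=1.43$ and $\omega_2=-0.28$. If their $\Delta_2$ is positive and all other effects are zero, the estimator converges to a negative number.

### 4.2 Weighting

Some pairs of groups can be compared safely, because every unit would receive weakly more treatment in the second than in the first. The *ordered pairs* $(j,l)$ are

$$(k,k+1)\ \text{ for }k<K,\qquad (a(Z),O),\qquad (O,b(Z)).$$

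Let $\phi(z,w)$ be bounded, with a bounded, continuous and nonnegative derivative in $w$. For an ordered pair, define the *contrast*

$$\psi(G,Z,w)=\left(\frac{1\{G=l\}}{\pi_l}-\frac{1\{G=j\}}{\pi_j}\right)\phi(Z,w).$$

**Lemma 2.** *Under Assumption 1, if $\psi$ is a finite nonnegative combination of contrasts, then*

$$E[\psi(G,Z,Y-\theta X)]=\sum_{k<K}E[\tilde\omega_k(\Delta_k-\theta)]$$

*for bounded weights $\tilde\omega_k\ge0$ that may depend on the unit and on $\theta$.*

**Proof.** Consider one contrast, and let $X_j\le X_l$ be the treatments that the unit would receive in its two groups. The left side is the expectation of

$$\sum_{X_j\le k<X_l}\big[\phi(Z,Y(k+1)-\theta(k+1))-\phi(Z,Y(k)-\theta k)\big].$$

Apply the mean value theorem to each term, then add over contrasts. ∎

The moment is therefore nonpositive under $H(\theta)$. Any root at which the weights do not all vanish is a convex average of unit-level effects.

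The freedom to choose $\phi$ explains why confounding helps. Suppose $K=2$ and the algorithm mostly gives treatment 2 to units with high $W$. Then group $O$ resembles group 1 at low outcomes and group 2 at high outcomes. A function $\phi$ that increases only over low outcomes turns group $O$ into a large control group for group 2. One that increases only over high outcomes turns it into a large treated group for group 1.

### 4.3 GMM

List all contrasts with $\phi(z,w)=1\{z\in B\}\chi(w)$, where $B$ is a half-open box with rational corners and $\chi$ is $1$, $-1$, or a normal distribution function with rational mean and variance. Call them $\psi^1,\psi^2,\dots$. Rescale each by a positive constant so that it and its first two derivatives in $w$ are bounded by one. Let $L=\lceil\log n\rceil$ and $\Psi=(\psi^1,\dots,\psi^L)^\top$.

1. Hold out $\lceil\sqrt n\rceil$ units. For testing, set $\tilde\beta=\theta$. For estimation, let $\tilde\beta$ be the held-out median of $Y$ in group 2 minus that in group 1.
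2. Evaluating $\Psi$ at $(G,Z,Y-\tilde\beta X)$, compute the held-out averages $\hat\mu$ of $X\Psi'$ and $\hat\Sigma$ of $\Psi\Psi^\top$.
3. Choose $\hat\eta$ to maximize $2\eta^\top\hat\mu-\eta^\top\hat\Sigma\eta$ subject to $\eta\ge0$ and $\sum_i\eta_i\le L$. Set $\hat\psi=\hat\eta^\top\Psi$.
4. On the other $n_1$ units, let $M(\theta)$ and $V(\theta)$ be the averages of $\hat\psi(G,Z,Y-\theta X)$ and of its square.
5. Reject $H(\theta)$ if $\sqrt{n_1}\,M(\theta)>z_\alpha\big(V(\theta)+n_1^{-1/4}\big)^{1/2}$. For estimation, let $\hat\beta$ be a root of $M$ nearest to $\tilde\beta$, or $\tilde\beta$ if there is no root.

Without its constraints, step 3 gives the usual efficient GMM combination. The constraint $\eta\ge0$ makes Lemma 2 apply.

## 5 Efficiency Gain

Let $\mathcal H$ be the space of measurable functions $u(z,w)$ that are absolutely continuous in $w$, vanish as $w\to\pm\infty$, and have

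$$\|u\|^2=E\int\frac{(u')^2}{f}\,dw<\infty .$$

Each $f_d$ lies in $\mathcal H$, and hence so do $f$ and $mf=\sum_d d\,f_d$. In terms of the conditional quantile level $\tau=\int_{-\infty}^wf$, the norm is $\|u\|^2=E\int_0^1(\partial_\tau u)^2d\tau$.

Write $\operatorname{cav}u$ for the least concave majorant of $u$ as a function of $\tau$, taken separately for each $z$, and set $J=\|\operatorname{cav}f\|^2$. If $f$ is log-concave in $w$, then $\operatorname{cav}f=f$ and $J$ is the Fisher information. For normal errors with variance $\sigma^2$, it equals $1/\sigma^2$.

With $\bar u=K^{-1}\sum_ku_k$, define

$$\begin{aligned}\mathcal I=\min_{u_1,\dots,u_K\in\mathcal H}\ &\frac1K\sum_k\|u_k-\bar u\|^2+\pi_O\|\bar u\|^2\\ \text{subject to }\ &u_{k+1}-u_k\ge f,\qquad u_a\le(a-m)f,\qquad u_b\ge(b-m)f .\end{aligned}\tag{2}$$

To interpret (2), take $\theta=0$. A small effect $\beta>0$ raises the survival function of the outcome by about $\beta kf$ in group $k$ and $\beta mf$ in group $O$. The null requires the opposite ordering along every ordered pair. Program (2) finds the correction that restores this ordering and is hardest to detect.

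**Theorem 1.** *Suppose Assumptions 1 and 2 hold with $\beta=\theta+t/\sqrt{n_E}$ and $t\ge0$.*

*(i) The power of every robust test has limit superior at most $\Phi(t\sqrt{\mathcal I}-z_\alpha)$.*

*(ii) The test of Section 4.3 is robust, and its power converges to this bound. The estimator satisfies $\sqrt{n_E}(\hat\beta-\beta)\Rightarrow N(0,1/\mathcal I)$.*

*(iii) With experimental data alone, the same statements hold with $\mathcal I$ replaced by $\mathcal I_E=\sigma_X^2J$.*

Appendix A.2 gives the proof. Define the **robust gain** as $\Gamma=\mathcal I/\mathcal I_E$. An experiment analyzed alone, in the best robust way, must be $\Gamma$ times as large to reach the same local power.

### 5.1 The Largest Possible Gain

**Theorem 2.** *Under Assumptions 1 and 2, $1\le\Gamma\le4$. With full range,*

$$\Gamma\le\Gamma_K:=1+\frac{18(K-1)}{K(K+1)}.$$

*For every $\pi_O\in(0,1)$ and every positive error density with finite Fisher information, $\Gamma_K$ is the supremum of $\Gamma$ over full-range models in which $D$ is uniform and $(D,W)$ is independent of $Z$.*

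Appendix A.3 gives the proof. Since $\Gamma_2=\Gamma_3=4$, the saving can approach 75% even when no covariate predicts the treatment. On the other hand, $\Gamma_K\to1$ as $K\to\infty$. An algorithm that ranks by $Z$ and occasionally explores the whole list can have $R^2$ arbitrarily close to one, yet on a long list its data are nearly useless to any robust test.

### 5.2 When the GMM Gain Survives

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $W\mid Z\sim N(\nu(Z),\sigma^2)$.*

*(i) If the doubling rule holds almost surely, then $\Gamma\ge\Gamma_{\rm GMM}$. The inequality is strict if and only if the algorithm is confounded.*

*(ii) If the rule fails with positive probability and the algorithm is not confounded, then $\Gamma<\Gamma_{\rm GMM}$.*

Appendix A.4 gives the proof. Part (ii) shows that the negative weights in Lemma 1 reflect a limit of the data: in that case no robust method recovers the full GMM gain. Part (i) holds for a researcher who never assumes unconfoundedness. For that researcher, a confounded sample is worth more than an unconfounded one with the same first stage.

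### 5.3 Two Treatments

**Theorem 4.** *Suppose Assumptions 1 and 2 hold with $K=2$ and full range. Let $p=P(D=2\mid Z,W=w)$ and*

$$\Gamma^\ast=\frac{2\|\operatorname{cav}(pf)\|^2+2\|\operatorname{cav}((1-p)f)\|^2}{\|\operatorname{cav}f\|^2}.$$

*Then $1+\pi_O(\Gamma^\ast-1)\le\Gamma\le\Gamma^\ast$, so $\Gamma\to\Gamma^\ast$ as $\pi_O\to1$. If the errors are normal as in Theorem 3 and $p$ is monotone in $w$ for each $z$, then $\Gamma^\ast\le2+4/\pi$, and this constant is sharp.*

Appendix A.5 gives the proof. The constant is approached when the algorithm comes close to giving treatment 2 exactly to the units whose error is above its median.

## 6 Extension to Binary Outcomes

Clicks do not satisfy Assumption 2, so I use a linear probability benchmark for them.

**Assumption 3 (Binary Benchmark).** *$Y(k)\in\{0,1\}$ and $P(Y(k)=1\mid Z,D)=\rho(Z,D)+\beta k$. The law of $(Z,D)$ and the function $\rho$ are fixed, and $\rho$ is bounded away from 0 and 1. Both $P(D=a\mid Z)$ and $P(D=b\mid Z)$ are positive.*

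Let $\bar\rho=E[\rho\mid Z]$ and $\sigma^2(Z)=\bar\rho(1-\bar\rho)$. The counterpart of (2) is finite dimensional:

$$\kappa(Z)=\min_{c\in\mathbb R^K}\Big\{\frac1K\sum_k(c_k-\bar c)^2+\pi_O\bar c^{\,2}:\ c_{k+1}-c_k\ge1,\ c_a\le a-e,\ c_b\ge b-e\Big\}.\tag{3}$$

**Theorem 5.** *Under Assumptions 1 and 3, the best limiting power of a robust test of $H(0)$ against $\beta=t/\sqrt{n_E}$ is $\Phi(t\sqrt{\mathcal I}-z_\alpha)$, where now $\mathcal I=E[\kappa(Z)/\sigma^2(Z)]$. With experimental data alone, $\kappa$ is replaced by $\sigma_X^2$.*

*Moreover $\kappa\le\sigma_X^2+\pi_O(e-\bar x)^2$, with equality exactly where the doubling rule holds. With full range,*

$$\Gamma\le1+\frac{9K-12}{K(K+1)}.$$

Appendix A.6 gives the proof. A binary outcome leaves no freedom in the shape of $\phi$, so confounding adds nothing. The doubling rule then decides, at each value of $Z$, whether the whole GMM gain is available.

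## 7 Illustration

Consider an advertiser whose algorithm uses a signal that the analyst never sees. Let $W$ and $\varepsilon$ be independent standard normals, and let $D=2$ when $W+\varepsilon>0$ and $D=1$ otherwise. There are no covariates, so $\Gamma_{\rm GMM}=1$.

Here $p=\Phi(w)=\tau$. The function $\tau f$ is concave on $[1/2,1]$. It lies below the line $\tau/\sqrt{2\pi}$, which is tangent to it at $\tau=1/2$. Its majorant therefore follows the line up to $1/2$ and the function afterwards. Integration by parts gives

$$\|\operatorname{cav}(pf)\|^2=\frac1{4\pi}+\int_0^\infty(f-w\Phi)^2f\,dw=\frac1{4\pi}+\int_0^\infty(f^3+\Phi^2f)\,dw=\frac1{4\pi}+\frac1{4\pi\sqrt3}+\frac7{24}.$$

By symmetry $\Gamma^\ast$ is four times this number, about $1.67$. A large observational sample saves 40% of the experiment, with no imperfect instrument other than the outcome.

Next consider a platform that ranks 30 items, with $\pi_O$ close to one. An item with mean position 5 satisfies the doubling rule if it never falls below position 10. If instead every item can appear first or last, Theorem 5 limits the saving in a click experiment to 22%, whatever the first stage.

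## 8 Conclusion

Confounded observational data can shrink an experiment substantially without making its validity depend on constant effects. The exact gain is the value of program (2), and GMM with nonnegative coefficients on ordered contrasts attains it. The saving is at most 75%. It can be large when there are few treatments or the algorithm keeps items near their predicted positions, and it vanishes on long lists with full range.

The results have limits. The guarantee concerns bounds on unit-level effects and does not extend to the population average effect. Like Gui, I treat units as independent. Size control is uniform over distributions, but the power results hold one benchmark at a time. Very rare placements, and the rapidly oscillating algorithms that approach the bound in Theorem 2, may matter only in large samples. Finally, the tuning in Section 4.3 was chosen to simplify the proof, and I have not studied its finite-sample performance.

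## Appendix A: Proofs

### A.1 Proof of Lemma 1

Given a unit's attributes, $\xi$ has mean $\pi_E(\bar x-\bar e)+\pi_O(e-\bar e)=0$. We may therefore subtract $Y(D)$ from $Y$, which gives

$$E[\xi Y]=\frac{\pi_E}K\,E\sum_j(j-\bar e)\big(Y(j)-Y(D)\big).$$

Substitute $Y(j)-Y(D)=\sum_k\Delta_k(1\{j>k\}-1\{D>k\})$. The coefficient of $\Delta_k$ in the sum is $-\sum_{j\le k}(j-\bar e)$ if $k<D$ and $\sum_{j>k}(j-\bar e)$ otherwise. Both equal $\omega_k/2$. All weights are nonnegative if and only if $D\le2\bar e\le K+1+D$. Requiring this for every $D\in[a,b]$ gives (1). ∎

### A.2 Proof of Theorem 1

I first record a classical fact about obstacle problems.

**Lemma 3.** *If $0\le g\in\mathcal H$, then $\operatorname{cav}g$ has the least norm among all $u\in\mathcal H$ with $u\ge g$.*

**Proof.** Fix $z$ and work in $\tau$. The feasible set is closed and convex in $H_0^1(0,1)$, so it has a point $u$ of least norm. Adding small nonnegative test functions shows that $u$ is concave. Perturbations of both signs show that $u$ is affine on each interval where $u>g$, and $u=g$ at the ends of such an interval. Hence every concave majorant of $g$ lies above $u$. Now integrate over $z$. ∎

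Let $\langle\cdot,\cdot\rangle$ and $|\cdot|_2$ denote the inner product and norm of square-integrable random variables. Write $s_j$ for the restriction of a function $s(G,Z,W)$ to group $j$. The map $h\mapsto-h'/f$ is an isometry from $\mathcal H$ onto the square-integrable functions of $(Z,W)$ with zero mean given $Z$.

**Step 1: Program (2) as a projection.** Put $\mu(\psi)=E[X\psi'(G,Z,W)]$ and

$$\mathcal F=\{s(G,Z,W):\ \langle s,\psi^i\rangle\ge\mu(\psi^i)\text{ for all }i\}.$$

The constraints with $\chi=\pm1$ say that $E[s_j\mid Z]$ is the same for all $j$. Subtracting this common mean preserves membership in $\mathcal F$ and does not increase the norm. To minimize the norm, we may thus take $s_j=-h_j'/f$ with $h_j\in\mathcal H$.

Let $m_k=k$ and $m_O=m$. For a contrast on the pair $(j,l)$, integration by parts gives

$$\langle s,\psi\rangle-\mu(\psi)=E\int\big[h_l-h_j-(m_l-m_j)f\big]\phi'\,dw .$$

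The bracket is bounded and continuous in $w$ for almost every $z$. The boxes form a semiring that generates the Borel sets, and normal densities form an approximate identity. So $s\in\mathcal F$ if and only if the bracket is nonnegative for every ordered pair. With $u_k=h_k-h_O$, these are the constraints of (2). They are satisfied by $u_k=(k-m)f$, so $\mathcal F$ is nonempty.

For given $u$, the squared norm

$$|s|_2^2=\frac{\pi_E}K\sum_k\|u_k+h_O\|^2+\pi_O\|h_O\|^2$$

is minimized at $h_O=-\pi_E\bar u$, where it equals $\pi_E$ times the objective of (2). The closed convex set $\mathcal F$ has a unique point $s^\ast$ of least norm. It corresponds to a solution $u^\ast$ of (2), and $|s^\ast|_2^2=\pi_E\mathcal I>0$.

**Step 2: Contrasts approximate $s^\ast$.** Let $s^R$ be the point of least norm subject to the first $R$ constraints. By the Kuhn–Tucker conditions, $s^R$ is a nonnegative combination of $\psi^1,\dots,\psi^R$, and $\mu(s^R)=|s^R|_2^2$.

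The constraint sets decrease, so for $R'>R$ we have $|s^{R'}-s^R|_2^2\le|s^{R'}|_2^2-|s^R|_2^2$. All these norms are at most $|s^\ast|_2$. Hence $s^R$ converges to a point of $\mathcal F$ with norm at most $|s^\ast|_2$, which must be $s^\ast$.

Define $Q(\psi)=2\mu(\psi)-|\psi|_2^2$. Then $Q(s^R)\to|s^\ast|_2^2$. Every nonnegative combination $\psi$ of the listed contrasts has $\mu(\psi)\le\langle s^\ast,\psi\rangle$, and therefore

$$Q(\psi)\le|s^\ast|_2^2-|\psi-s^\ast|_2^2 .\tag{4}$$

**Step 3: Size.** Take any null distribution and condition on the held-out units. The terms of $M(\theta)$ are i.i.d. and bounded by $L$, and their mean is nonpositive by Lemma 2. Let $S^2$ be their variance.

If $S^2\le n_1^{-1/3}$, Chebyshev's inequality bounds the rejection probability by $z_\alpha^{-2}n_1^{-1/12}$.

If $S^2>n_1^{-1/3}$, Chebyshev's inequality gives $P(V+n_1^{-1/4}<S^2)\le L^4n_1^{-1/2}$. The third absolute central moment is at most $2LS^2$. By the Berry–Esseen theorem, the rejection probability is at most $\alpha+2Ln_1^{-1/3}+L^4n_1^{-1/2}$.

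Neither bound depends on the distribution, so the test is robust.

**Step 4: Power and variance.** The marginal density of $W$ is positive and continuous, so both choices of $\tilde\beta$ satisfy $\tilde\beta-\beta=O_p(n^{-1/4})$. Use the derivative bounds, Chebyshev's inequality and a union bound. They show that all entries of $\hat\mu$ and $\hat\Sigma$ are within $O_p(Ln^{-1/4})$ of $\mu(\psi^i)$ and $\langle\psi^i,\psi^{i'}\rangle$.

The criterion maximized by $\hat\eta$ is therefore within $O_p(L^3n^{-1/4})$ of $Q$, uniformly on its feasible set. That set eventually contains each $s^R$. By Step 2 and (4), in probability,

$$Q(\hat\psi)\to\pi_E\mathcal I,\qquad|\hat\psi-s^\ast|_2\to0,\qquad\mu(\hat\psi)\to\pi_E\mathcal I .$$

Given the held-out units, $\hat\psi(G,Z,W)$ and $s^\ast$ both have mean zero. Hence $\sqrt{n_1}M(\beta)$ differs by $o_p(1)$ from the normalized sum of $s^\ast$, and $\sqrt{n_1}M(\beta)\Rightarrow N(0,\pi_E\mathcal I)$. Taylor's theorem gives, uniformly in $x$,

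$$M(x)=M(\beta)+(\beta-x)\big(\pi_E\mathcal I+o_p(1)\big)+O\big(L(\beta-x)^2\big).\tag{5}$$

Also $V(\theta)\to\pi_E\mathcal I$ in probability. Setting $x=\theta$ shows that the studentized statistic converges to $N(t\sqrt{\mathcal I},1)$, which gives the power.

By (5), $M$ changes sign on $[\beta-n^{-1/3},\beta+n^{-1/3}]$ with probability tending to one. So $\hat\beta-\beta=O_p(n^{-1/4})$. Applying (5) at $\hat\beta$ gives $\hat\beta-\beta=M(\beta)/(\pi_E\mathcal I+o_p(1))$. This proves (ii).

**Step 5: A family of null distributions.** Replacing $Y$ by $Y-\theta X$, assume $\theta=0$. Part (i) is immediate when $t=0$, so let $t>0$. Write $P_\delta$ for the law of one observation when $\beta=\delta$.

Take a bounded function $g(Z,D,W)$ with $E[g\mid Z]=0$. Take $v_1,\dots,v_K\in\mathcal H$ such that

$$v_1\ge\dots\ge v_K,\qquad v_a\ge0\ge v_b,\tag{6}$$

and $|v_k'|\le C\min(f_a,f_b)$ for a constant $C$. Define

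$$v_{d,k}=1\{d=b\}\max(v_k,0)+1\{d=a\}\min(v_k,0).$$

Then $v_{d,k}$ is nonincreasing in $k$, $v_{d,d}=0$, and $\sum_dv_{d,k}=v_k$. For small $\delta>0$, the functions

$$\tilde f_{d,k}=(1+\delta g)f_d-\delta v_{d,k}'$$

are nonnegative. Their total mass does not depend on $k$. Their mass above $w$ is $\int_w^\infty(1+\delta g)f_d+\delta v_{d,k}(w)$, which is nonincreasing in $k$.

Draw $Z$ from its original law, and set $D=d$ with probability $\int\tilde f_{d,1}$. Given $D=d$, generate each $Y(k)$ from the normalized density $\tilde f_{d,k}$ by applying its quantile function to one common uniform variable. Then $Y(1)\ge\dots\ge Y(K)$ and $D\in[a,b]$, so this population satisfies Assumption 1 and $H(0)$.

Its observed density is $\tilde f_{d,d}$ in group $O$ and $\sum_d\tilde f_{d,k}$ in group $k$. Its observed law $\tilde P_\delta$ therefore satisfies $d\tilde P_\delta/dP_0=1+\delta\lambda$, where

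$$\lambda_O=g,\qquad\lambda_k=E[g\mid Z,W]-v_k'/f .\tag{7}$$

**Step 6: The upper bound.** By Assumption 2 and the continuity of translation in $L^2$, the family $P_\delta$ is differentiable in quadratic mean at zero. Its score $\ell$ is $\ell_k=-kf'/f$ in group $k$ and $\ell_O=-Df_D'/f_D$ in group $O$.

Let $\delta=t/\sqrt{n_E}$. For a path that is differentiable in quadratic mean with score $\ell$, the sample log likelihood ratio against $P_0$ is $\delta\sum\ell-n\delta^2|\ell|_2^2/2+o_p(1)$ (van der Vaart, 1998, Theorem 7.2). The same expansion holds for $\tilde P_\delta$ with score $\lambda$.

Put $r=t|\ell-\lambda|_2/\sqrt{\pi_E}$. By Le Cam's third lemma, the log likelihood ratio of $P_\delta^n$ to $\tilde P_\delta^n$ converges to $N(-r^2/2,r^2)$ under the latter and to $N(r^2/2,r^2)$ under the former. The Neyman–Pearson lemma then bounds the limiting power of every robust test by $\Phi(r-z_\alpha)$.

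Now consider

$$g=\ell_O-s_O^\ast,\qquad v_k=(k-m)f-u_k^\ast .$$

The constraints of (2) give (6). Since $E[\ell_O\mid Z,W]=-(mf)'/f$, formula (7) gives $\lambda=\ell-s^\ast$, and so $r=t\sqrt{\mathcal I}$.

This pair $(g,v)$ may violate the boundedness conditions of Step 5. Because (7) is continuous in $(g,v)$, it suffices to approximate the pair in norm. For $g$, truncate and then recenter given $Z$.

For $v_k$, interpolate linearly in $\tau$ on the grid $\{0,1/R,\dots,1\}$, after replacing the values at $1/R$ and $1-1/R$ by zero. This preserves (6). For almost every $z$, ordinary interpolation converges in $H_0^1(0,1)$ and does not increase the norm. The change at $1/R$ has squared norm

$$2R\,v_k(1/R)^2\le2\int_0^{1/R}(\partial_\tau v_k)^2d\tau\to0,$$

and the other end is the same. Dominated convergence gives convergence in $\mathcal H$.

For each $z$, the interpolants are Lipschitz and compactly supported in $w$, while $f_a$ and $f_b$ are continuous and positive. So the derivative bound holds with some finite $C(z)$. Finally, set all the $v_k$ to zero where $C(z)>C$ and let $C\to\infty$. This proves (i).

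**Step 7: Experimental data alone.** Set $\pi_O=0$ and drop the pairs that involve $O$. Steps 1–4 apply to (2) with only the constraints $u_{k+1}-u_k\ge f$. By Lemma 3, the objective satisfies

$$\frac1{K^2}\sum_{k<l}\|u_l-u_k\|^2\ge\frac J{K^2}\sum_{k<l}(l-k)^2=\sigma_X^2J .\tag{8}$$

Equality holds at $u_k^\ast=(a-m)f+(k-a)\operatorname{cav}f$, which also satisfies the other two constraints of (2). Steps 5 and 6 therefore apply with this $u^\ast$ and $h_O=-\bar u^\ast$. ∎

### A.3 Proof of Theorem 2

**Bounds.** Inequality (8) gives $\Gamma\ge1$. For the upper bound, take $u_k=c_k\operatorname{cav}f$, with

$$c_k=\begin{cases}k-b&\text{if }k\le a,\\ k-(a+b)/2&\text{if }a<k<b,\\ k-a&\text{if }k\ge b.\end{cases}$$

This is feasible because $c_{k+1}-c_k\ge1$ and $a\le m\le b$. The objective is at most $K^{-1}\sum_k\|u_k\|^2$.

Let $q=b-a$. The indices in $[a,b]$ contribute

$$2q^2+\frac{q(q-1)(q-2)}{12}=\sum_{j=1}^qj(j+1)-\frac{q(q-1)(q-2)}4$$

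to $\sum_kc_k^2$. The other $K-1-q$ indices contribute at most $\sum_{j=q+1}^{K-1}j^2$. Thus, for every $z$,

$$\sum_kc_k^2\le\sum_{j=1}^{K-1}j(j+1)=4K\sigma_X^2,$$

which gives $\Gamma\le4$. With full range $q=K-1$, and

$$\sum_kc_k^2=2(K-1)^2+\frac{(K-1)(K-2)(K-3)}{12}=K\sigma_X^2\Gamma_K .\tag{9}$$

**Sharpness.** Let $T(x)=\max\{0,1-K\operatorname{dist}(x,\mathbb Z)\}$. For an integer $R$, set

$$P(D=d\mid\tau)=\Big(1-\frac1R\Big)T\Big(R\tau-\frac dK\Big)+\frac1{RK}.$$

These probabilities sum to one and make $D$ uniform. They are Lipschitz in $\tau$ and bounded away from zero, and $f$ is bounded, so Assumption 2 holds. Every closed interval of length $1/R$ contains a point where $m\ge K-K/R$ and a point where $m\le1+K/R$.

Let $u^R$ solve (2) for this algorithm. Its objective is at least $\pi_OK^{-1}\sum_k\|u_k^R\|^2$ and at most $4\mathcal I_E$, so $u^R$ is bounded in $H_0^1(0,1)^K$. A subsequence converges weakly and uniformly to some $u$. Passing to the limit in the constraints gives

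$$u_1\le-(K-1)f,\qquad u_K\ge(K-1)f,\qquad u_{k+1}-u_k\ge f .$$

Split the indices into $\{1,K\}$ and $\{2,\dots,K-1\}$. The total $\sum_k\|u_k-\bar u\|^2$ is at least the sum of the two within-set sums of squares. By Lemma 3, the first is $\frac12\|u_K-u_1\|^2\ge2(K-1)^2J$. By the argument for (8), the second is at least $(K-1)(K-2)(K-3)J/12$. Weak lower semicontinuity and (9) give $\liminf\Gamma\ge\Gamma_K$ along the subsequence. ∎

### A.4 Proof of Theorem 3

**Lemma 4.** *Program (3) has a unique solution. The point $c_k^0=k-e$ is feasible and has value $\sigma_X^2+\pi_O(e-\bar x)^2$. It is the solution if and only if (1) holds.*

**Proof.** The objective is a positive definite quadratic form, and all constraints bind at $c^0$. The feasible directions at $c^0$ are the nondecreasing vectors that are nonpositive at $a$ and nonnegative at $b$. Splitting such a vector into its positive and negative parts shows that these directions are generated by

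$$1\{k>j\}\ \text{ for }a\le j<K,\qquad -1\{k\le j\}\ \text{ for }1\le j<b .$$

The gradient at $c^0$ has coordinates $2(k-\bar e)/K$. So $c^0$ is optimal if and only if $2\bar e\le K+1+j$ for the first family and $2\bar e\ge j+1$ for the second. Since $1\le\bar e\le K$, this is equivalent to (1). ∎

For normal $f$ and $u\in\mathcal H$, Fubini's theorem gives $\int u\,dw=-\int(w-\nu)u'\,dw$. By the Cauchy–Schwarz inequality,

$$\int\frac{(u')^2}f\,dw\ge\frac1{\sigma^2}\Big(\int u\,dw\Big)^2,\tag{10}$$

with equality if and only if $u(z,\cdot)$ is a multiple of $f$.

If $u$ is feasible in (2), then $c_k=\int u_k\,dw$ is feasible in (3). Applying (10) to $\bar u$ and to each $u_k-\bar u$ gives $\Gamma\ge E[\kappa]/\sigma_X^2$. If $m=e$, equality holds, because $u_k=c_kf$ is then feasible in (2) for the solution $c$ of (3). Together with Lemma 4, this proves (ii), the inequality in (i), and equality in (i) when there is no confounding.

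Conversely, suppose that (1) holds and $\Gamma=\Gamma_{\rm GMM}$. At the solution of (2), every use of (10) is then an equality and $c=c^0$, so $u_k=(k-e)f$. The constraint on $u_a$ gives $m\le e$. Since $E[m\mid Z]=e$, it follows that $m=e$. ∎

### A.5 Proof of Theorem 4

Put $u=-u_1$ and $v=u_2$. The constraints of (2) reduce to $u\ge pf$ and $v\ge(1-p)f$, and

$$J\,\Gamma=\min\big\{\|u+v\|^2+\pi_O\|u-v\|^2\big\}.$$

The expression in braces is at most $2\|u\|^2+2\|v\|^2$. It also equals $(1-\pi_O)\|u+v\|^2+\pi_O(2\|u\|^2+2\|v\|^2)$. Applying Lemma 3 to $u$, $v$ and $u+v\ge f$ gives both bounds on $\Gamma$.

For the second claim, fix $z$ and standardize $W$, so that $\|f\|=1$. Regard all functions as functions of $\tau$. By symmetry assume that $p$ is nondecreasing. Then $p(\tau)=\Lambda([0,\tau))$ for a probability measure $\Lambda$ on $[0,1]$.

Let $u^x\in H_0^1(0,1)$ be linear on $[0,x]$ and equal to $f$ on $[x,1]$. Let $v^x\in H_0^1(0,1)$ equal $f$ on $[0,x]$ and be linear on $[x,1]$. Then $\int u^xd\Lambda\ge pf$ and $\int v^xd\Lambda\ge(1-p)f$. Lemma 3 and Jensen's inequality give

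$$\frac{\Gamma^\ast}2\le\sup_x\big(\|u^x\|^2+\|v^x\|^2\big)=1+\sup_w\frac{e^{-w^2}}{2\pi\,\Phi(w)(1-\Phi(w))}.$$

Comparing the standard bivariate normal measure of a centered square with that of its circumscribed disc gives $(2\Phi(w)-1)^2\le1-e^{-w^2}$. Equivalently, $4\Phi(1-\Phi)\ge e^{-w^2}$. Hence $\Gamma^\ast\le2+4/\pi$.

For sharpness, take $p=\Phi(Rw)$, which satisfies Assumption 2, and let $R\to\infty$. Along a subsequence, $\operatorname{cav}(pf)$ converges weakly and uniformly to a concave function that vanishes at 0 and is at least $f$ on $[1/2,1]$. This limit lies above the concave function $u^{1/2}$, so its norm is at least $\|u^{1/2}\|$ by Lemma 3. The same argument applies to $(1-p)f$ and $v^{1/2}$. Since $\|u^{1/2}\|^2+\|v^{1/2}\|^2=1+2/\pi$, weak lower semicontinuity completes the proof. ∎

### A.6 Proof of Theorem 5

**Projection.** Under $\beta=0$, let $\zeta=(Y-\bar\rho)/\sigma^2(Z)$. Every function of $(Z,Y)$ with zero mean given $Z$ has the form $h(Z)\zeta$, with squared norm $E[h^2/\sigma^2(Z)]$. Use the contrasts with $\chi(y)\in\{1,-1,y\}$, and replace the derivative $\psi'$ by the difference $\psi(G,Z,1)-\psi(G,Z,0)$ in Section 4.3 and in $\mu$.

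For $s_j=h_j\zeta$ and $\phi=1\{z\in B\}y$,

$$\langle s,\psi\rangle-\mu(\psi)=E\big[1\{Z\in B\}(h_l-h_j-m_l+m_j)\big],$$

where now $m_O=e$. Steps 1 and 2 of Appendix A.2 then lead to program (3), with $c_k=h_k-h_O$ and $|s^\ast|_2^2=\pi_EE[\kappa/\sigma^2(Z)]$.

**Attainment.** Step 3 is unchanged. Under the alternative, the entries of $E\hat\Sigma$ move by $O(n^{-1/2})$, so Step 4 again gives $|\hat\psi-s^\ast|_2\to0$ and $\mu(\hat\psi)\to\pi_E\mathcal I$. The terms of $M(0)$ are bounded by $L$, have mean exactly $\beta\mu(\hat\psi)$, and have variance tending to $\pi_E\mathcal I$. The Berry–Esseen theorem gives the stated power.

**Upper bound.** In Step 5, reweight the law of $(D,Y)$ given $Z$ by $1+\delta g$. To obtain the law of $(D,Y(k))$, move mass $\delta v_{d,k}(Z)$ from $(d,0)$ to $(d,1)$. This is possible for small $\delta$ when $v$ satisfies (6) and

$$|v_k|\le C\min\{P(D=a\mid Z),P(D=b\mid Z)\}.$$

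Quantile coupling again gives a null population, with $\lambda_O=g$ and $\lambda_k=E[g\mid Z,Y]+v_k\zeta$.

The alternative has score $\ell_k=k\zeta$ and $\ell_O=D(Y-\rho)/[\rho(1-\rho)]$, and $E[\ell_O\mid Z,Y]=e\zeta$. Let $c$ solve (3). Taking $g=\ell_O-s_O^\ast$ and $v_k=k-e-c_k$ gives $\lambda=\ell-s^\ast$. Truncating $g$, and setting $v$ to zero where its bound fails, completes Step 6. Step 7 holds with $f$ and $\operatorname{cav}f$ replaced by 1 and $m$ replaced by $e$.

**Evaluation.** The claim about the doubling rule is Lemma 4. With full range, $\kappa$ is convex in $e$ and symmetric about $\bar x$, so it is largest at $e=K$. There, the point with $c_1=1-K$ and $c_k=k-(K+2)/2$ for $k\ge2$ is feasible. Hence

$$\kappa\le\frac1K\sum_kc_k^2=\frac{(K-1)^2}K+\frac{(K-1)(K-2)}{12}=\sigma_X^2\Big(1+\frac{9K-12}{K(K+1)}\Big).\qquad∎$$
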